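# Collaborative Bayesian Optimization with Heterogeneous Clients: The Geometry of the Optimal Designs Determines the Power of Collaboration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients that optimize different black-box functions may still help one another if their optimal designs lie close together. We determine how much. Each of $K$ clients runs $T$ noisy experiments on its own function on $[0,1]^D$, taken from a Matérn or Hölder ball of smoothness $\nu$. The functions need not resemble each other. We show that the minimax simple and cumulative regrets are given, up to logarithms and down to the parametric rate, by an explicit formula in the covering numbers of the set of optimal designs. One algorithm attains both rates without knowing these numbers, and its clients exchange only regions of the design space. The lower bound holds even if all data are pooled. If the optimal designs lie in an unknown ball of radius $\rho$, collaboration multiplies each client's budget by $\min\{K,\rho^{-D}\}$. If they lie in an unknown set of dimension $s$, the optimal simple regret is
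$$T^{-\nu/(2\nu+s)}+(K^{\alpha}T)^{-\nu/(2\nu+D)},\qquad \alpha=\min\{1,(D-s)/s\}.$$
The speed-up is therefore linear in $K$ exactly when $s\le D/2$.

## 1 Introduction

Laboratories that tune the same kind of process rarely face the same response surface. Their instruments, materials and operating conditions differ, so a response measured in one laboratory may say nothing about the response in another. What often does transfer is where good designs are found.

Yue et al. (2023) built a collaborative form of Bayesian optimization (BO) on this idea. Their clients share designs, keep outcomes private, and seek client-specific optima. Their experiments show gains under heterogeneity, but their regret bound assumes identical objectives and does not improve with the number of clients. They leave two problems open. The first is a theory for heterogeneous clients, even when all optimal designs lie in a small ball. The second is to identify the conditions under which collaboration beats working alone. Al Kontar (2024) raises the second problem again.

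We address both by asking: **If clients are related only through the locations of their optimal designs, how much can collaboration achieve?** Our contributions are as follows.

- **The minimax rate:** Suppose the optimal designs occupy $N_j$ dyadic cubes of side $2^{-j}$. Working alone at resolution $2^{-J}$, a client must examine $2^{DJ}$ cubes. Under optimal collaboration this number becomes
$$H_J=\max\Big\{N_J,\ \frac1K\max_{0\le j\le J}N_j^2\,2^{D(J-j)}\Big\}. \tag{1}$$
We prove upper and lower bounds that match up to logarithms, for both simple and cumulative regret.

- **An adaptive algorithm that shares no outcomes:** The algorithm is told nothing about the heterogeneity and tolerates a fraction of clients with arbitrary optimal designs. Clients only name cubes in which they can improve.

- **Conditions for collaboration to help:** We obtain a necessary and sufficient condition for a polynomial gain, the rate for the small-ball problem, and a phase transition at half the ambient dimension.

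Sec. 2 explains where (1) comes from, and Sec. 3 reviews earlier work. Sec. 4 gives the model, the algorithm and the main theorems. Sec. 5 works out three consequences, and Sec. 6 concludes. Complete proofs are in the Appendix.

## 2 Motivation

Averaging designs can fail on very simple problems. Under the uniform transitional matrix of Yue et al. (2023), two clients' experiments at iteration $t$ differ by $t/T$ times the difference of their proposals. Let half of the clients maximize $cx_1$ on $[0,1]^D$, and let the other half maximize $-cx_1$. An opposite pair then loses at least $c(1-t/T)$ at iteration $t$. The average cumulative regret is at least $cT/4$ for every utility function, although two designs would satisfy everyone. This suggests a different principle.

*Hypothesis: The value of collaboration is determined by how much of the design space the optimal designs occupy at each scale.*

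An informal count suggests two costs. First, even if the $N_J$ occupied cubes at the finest scale were announced, each client would have to find out which one is its own. This takes $N_J$ tests.

Second, those cubes must be discovered. Suppose each of $N_j$ coarser cubes hides one optimal design among its $2^{D(J-j)}$ subcubes. A client does not know which coarse cube is its own, so its test is in the right one with probability $1/N_j$. One discovery then takes $N_j2^{D(J-j)}$ tests, and all of them take $N_j^22^{D(J-j)}$. This work is divided among $K$ clients.

We prove that both costs are unavoidable and that there is no other. The difficulty in the upper bound is that clients can find improvements far from their optimal designs. A region that many clients report need not contain any optimum.

## 3 Related Work

For a single client, the optimal simple regret at smoothness $\nu$ is $T^{-\nu/(2\nu+D)}$ up to logarithms. See Scarlett et al. (2017) for the Matérn lower bound and Liu et al. (2021) for Hölder upper bounds. Work on several clients falls into three groups.

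(i) **Similar objectives:** Dai et al. (2020) prove that federated Thompson sampling is robust to heterogeneity, without claiming a speed-up. Dubey and Pentland (2020) relate clients through a kernel on tasks. Li et al. (2023) obtain a speed-up when local objectives resemble the average objective near its optimum. We assume no relation between function values.

(ii) **Shared designs:** Besides the consensus method of Yue et al. (2023), Perrone et al. (2019) fit a search region to the optima of earlier tasks. Neither paper gives a rate for the resulting gain.

(iii) **Finitely many arms:** This is the closest work. Awerbuch et al. (2005) combine random probes with recommendations when users have noiseless binary preferences. Azizi et al. (2022) study sequences of tasks with few optimal arms. Lee et al. (2023) and Lu and Zhang (2026) consider $A$ arms and $K$ contexts that form $m$ groups with identical rewards. They obtain the optimal sample complexity and the optimal regret, respectively, both corresponding to $m(1+A/K)$ tests per client.

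Even if its equal-reward assumption were dropped, this last bound would give $N_J(1+2^{DJ}/K)$ in our problem. It shows no gain unless many clients share the same finest cube. Formula (1) can give a polynomial gain when no two clients do.

We borrow several tools. Trying one client's discovery at other clients appears in Awerbuch et al. (2005), Lee et al. (2023) and Lu and Zhang (2026). The last of these also stops tests early by comparison with an incumbent. Our local test uses polynomial approximation, as in Liu et al. (2021), and barycentric spanners (Awerbuch and Kleinberg, 2008). Our hard instances are built from bump functions, as in Scarlett et al. (2017). To our knowledge, the law (1), its lower bound and the adaptive search that attains it are new.

## 4 The Collaborative Framework

### 4.1 Setting the Stage

There are $K\ge2$ clients and $T\ge2$ iterations. At iteration $t$, client $k$ chooses $x_k^{(t)}\in\mathcal X=[0,1]^D$ and observes $f_k(x_k^{(t)})$ plus independent $\mathcal N(0,1)$ noise. Clients communicate through an orchestrator between iterations. At the end, client $k$ recommends $\hat x_k$. With $f_k^*=\max f_k$, the average simple and cumulative regrets are
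$$r_T=\frac1K\sum_{k}\big(f_k^*-f_k(\hat x_k)\big),\qquad R_T=\frac1K\sum_k\sum_{t=1}^T\big(f_k^*-f_k(x_k^{(t)})\big).$$

The dyadic cubes of *level* $j$ have side $2^{-j}$. We assign their boundaries so that they form nested partitions of $\mathcal X$.

**Assumption 1 (Smoothness).** Each $f_k$ belongs to a class $\mathcal F$ of continuous functions. There are constants $\nu,L,c_0>0$ and an integer $q\ge0$ such that:

(a) Every $f\in\mathcal F$ has $\max f-\min f\le1$. On every cube of side $h$ in $\mathcal X$, it is uniformly within $Lh^\nu$ of a polynomial of degree at most $q$.

(b) For every dyadic cube $u$ of side $h$, there is $\psi_u:\mathcal X\to[0,1]$ that equals $1$ at the center of $u$ and vanishes outside $u$, such that $a\psi_u\in\mathcal F$ for all $0\le a\le c_0h^\nu$.

After normalization, this holds for Hölder balls and for balls in the reproducing kernel Hilbert space of the Matérn-$\nu$ kernel (Appendix C).

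A *profile* is an integer sequence $N=(N_j)_{j\ge0}$ with
$$N_0=1,\qquad N_j\le N_{j+1}\le\min\{2^DN_j,K\}.$$
The numbers of cubes occupied by any nonempty set of at most $K$ points form a profile. Let $\mathcal P(N)$ consist of all $(f_1,\dots,f_K)\in\mathcal F^K$ that admit maximizers $x_k^*$ occupying at most $N_j$ cubes of each level $j$. Let $\mathcal P(N,\omega)$ be the larger class in which up to $\omega K$ clients, called *outliers*, are exempt from this condition.

Put $Q_J=\max_{j\le J}N_j^22^{D(J-j)}$, so that $H_J=\max\{N_J,Q_J/K\}$. Our rate is
$$\varepsilon(N)=\max_{J\ge0}\ \min\Big\{2^{-\nu J},\sqrt{H_J/T}\Big\}. \tag{2}$$
Since $Q_{J+1}=\max\{2^DQ_J,N_{J+1}^2\}$ and $N_{J+1}\le K$, we have
$$H_0=1,\qquad H_J\le H_{J+1}\le2^DH_J,\qquad \varepsilon(N)\ge T^{-1/2}. \tag{3}$$

### 4.2 Collaboration via Bottom-Up Search

Each client keeps an *incumbent* design $z_k$. The algorithm runs in stages, during which incumbents stay fixed. A stage has a level $J\ge1$, whose cubes we call *cells*, a margin $\delta$, a tolerance $\eta$ and a parameter $\theta>0$.

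A client can *test* a cell using only its own experiments. With high probability, the test accepts if the cell contains a design that beats the incumbent by $\delta+\eta$. Whenever it accepts, it returns a design that beats the incumbent by more than $\delta$. Lemma 1 constructs the test. Each test is allotted a fixed number of iterations, called a *slot*. A client that is not testing repeats its incumbent.

A client tests a cell at most once per stage and remembers the result. We say that it *likes* the cell if the test accepts. Every client starts the stage *waiting*, and it is *served* when it is assigned a cell that it likes.

Let $\Lambda=C_0\log(KT)$, with $C_0$ a large constant depending on $D,\nu,q,L$. For $0\le j\le J$, define
$$b_j=2^{D(J-j)},\qquad \theta_j=\max\big\{\theta,\sqrt{\theta b_j}\big\},\qquad p_j=\min\{1,\Lambda/\theta_j\}.$$

**Algorithm 1 (one stage).** Call Search$(\mathcal X)$. All counts of served clients include those served in nested calls.

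- **Search$(v)$**, for a cube $v$ of level $j<J$: Repeat Sweep$(v)$ until a sweep serves fewer than $\theta_{j+1}/8$ clients.

- **Sweep$(v)$**, for a cube $v$ of level $j<J$: Go through the pairs $(k,u)$ of a client and a cell $u\subseteq v$ in lexicographic order. Select each pair independently with probability $p_j$. If the pair is selected, $k$ is waiting and $k$ likes $u$, call Climb$(k,u,j)$.

- **Climb$(k,u,j)$:**
  1. *Poll.* Select each client independently with probability $p_J$, and count the selected waiting clients that like $u$. Then serve $k$ with $u$. If the count is below $p_J\theta_J/2$, return.
  2. *Broadcast.* Serve with $u$ every waiting client that likes $u$.
  3. *Ascend.* For $i=J-1$ down to $j+1$: if fewer than $\theta_{i+1}/8$ clients have been served since this climb began, return. Otherwise call Search on the level-$i$ cube containing $u$.

A discovery thus leads to searches of larger and larger neighborhoods, but only while enough clients are being served. A level-$j$ sweep costs about $b_j/\theta_j$ tests per client, and it is run after about $\theta_{j+1}$ clients have been served. The thresholds keep the cost per served client at about $1/\theta$ at every level.

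**Parallel execution.** Algorithm 1 is written sequentially, but the tests run in parallel. When a sweep starts, the orchestrator draws its pair selections, together with the poll selections for each client's possible climb. Then:

1. Each waiting client tests its selected cells and *proposes* the first one it likes, if any.
2. Each waiting client tests the proposals in whose polls it is selected, and names those it likes.

A client can start a climb in this sweep only with its own proposal. The orchestrator can therefore execute the sweep in the stated order. Further tests are needed only for nested searches and for broadcasts, and a broadcast takes one slot. Every message from a client is a list of cells.

### 4.3 Designing the Schedule

A smaller $\theta$ gives a more thorough search, at a higher cost per served client. We decrease $\theta$ gradually, so that expensive searches occur only when few clients can still improve. This is why the profile need not be known.

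**Algorithm 2.** Start from arbitrary incumbents. Let $\Delta_\ell=(3/4)^\ell$, $n_\ell=T\Delta_\ell^2$ and $S=\lceil\log_2T\rceil+1$. For each *phase* $\ell=1,2,\dots$ with $n_\ell\ge1$:

1. Let $J$ be the smallest integer with $2^{-\nu J}\le\Delta_\ell$, and let $\eta=\Delta_{\ell-1}/(4S)$.
2. For $i=0,\dots,S-1$, run Algorithm 1 with
$$\delta=\delta_i:=\tfrac12\Delta_{\ell-1}+i\eta,\qquad \theta=K/m_i,\qquad m_i:=\min\{2^i,n_\ell\}.$$
After each stage, every served client adopts the design returned by its test of the assigned cell.

Stop after $T$ iterations and recommend the incumbents. If the phases end earlier, repeat the incumbents until then.

### 4.4 Theoretical Analysis

**Theorem 1 (Upper bound).** *There are constants $C,c$, depending only on $D,\nu,q,L$, with the following property. For every profile $N$, every $\omega\in[0,1]$ and every instance in $\mathcal P(N,\omega)$, Algorithm 2 satisfies, with probability at least $1-1/(KT)$,*
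$$\max\{r_T,\ R_T/T\}\le C(\log KT)^c\,\big(\varepsilon(N)+\omega\big).$$
*The algorithm uses neither $N$ nor $\omega$.*

Since $r_T$ and $R_T/T$ are at most $1$, the bound also holds in expectation, with a larger $C$.

**Theorem 2 (Lower bound).** *Let $N$ be a profile with $\varepsilon(N)>T^{-1/2}$, and let $c_1=\min\{c_0,1/4\}/16$. Every algorithm, even one that knows $N$ and sees all observations of all clients, satisfies*
$$\sup_{\mathcal P(N)}\mathbb E\,r_T\ge c_1\varepsilon(N),\qquad \sup_{\mathcal P(N)}\mathbb E\,R_T\ge c_1T\varepsilon(N).$$

By (3), the only excluded case is $\varepsilon(N)=T^{-1/2}$. It forces all optimal designs into one cube of side $O(T^{-1/(2\nu)})$, and Theorem 1 then gives the parametric rate.

Outside this case, neither withholding outcomes nor ignorance of the heterogeneity costs more than logarithmic factors. For cumulative regret this contrasts with unknown smoothness, to which adaptation is impossible (Locatelli and Carpentier, 2018).

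**Proof Sketch.** Each cube is given a *surplus*, which measures how far its waiting clients exceed the thresholds $\theta_j$ of its subcubes. An induction over levels shows that Search$(v)$ ends only when the surplus of $v$ is zero. At most $\sum_jN_j\theta_j$ relevant clients are therefore left unserved, whatever other cells the clients like. Charging each sweep to the clients served just before it bounds the duration of a stage. The two bounds together give Theorem 1.

For Theorem 2 we hide one bump in each of $N_j$ cubes, and we switch cubes and clients off at random. A client whose cube is off cannot be distinguished from a client that is off itself. This yields the second factor $N_j$ in (1).

## 5 Case Studies

Below, the *minimax rate* is the common order of the minimax values of $\mathbb E r_T$ and $\mathbb E R_T/T$, up to powers of $\log KT$. The calculations are in Appendix C.

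### 5.1 When Collaboration Helps

Let $\varepsilon_0=T^{-\nu/(2\nu+D)}$ be the single-client rate, and let $J_0$ be the smallest integer with $2^{-\nu J_0}\le\varepsilon_0$. Write $V_j=N_j2^{-Dj}$ for the volume occupied at level $j$, and define
$$G=\min\Big\{\frac1{V_{J_0}},\ \min_{j\le J_0}\frac{K/N_j}{V_j}\Big\}.$$

**Corollary 1.** *There are constants $c,C>0$ such that*
$$c\,G^{-1/2}\le\varepsilon(N)/\varepsilon_0\le C\,G^{-\nu/(2\nu+D)}.$$
*Hence, if $K$ is at most polynomial in $T$, collaboration improves the minimax rate by a factor $T^{\Omega(1)}$ if and only if $G\ge T^{\Omega(1)}$.*

Two things are required. The optimal designs must occupy little volume at the resolution a client reaches alone. At every coarser scale, the number of clients per occupied cube must be large relative to the occupied volume.

### 5.2 Optimal Designs in a Small Ball

**Corollary 2.** *Suppose the optimal designs lie in an unknown ball of radius $\rho$, where $CT^{-1/(2\nu)}\le\rho\le1$ for a large enough constant $C$. The minimax rate is*
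$$\big(T\min\{K,\rho^{-D}\}\big)^{-\nu/(2\nu+D)}.$$

This is the setting raised by Yue et al. (2023). Clients effectively add their budgets until there are about $\rho^{-D}$ of them.

### 5.3 Optimal Designs in a Low-Dimensional Set

**Corollary 3.** *Let $0<s\le D$ and $N_j=\min\{K,2^{\lfloor sj\rfloor}\}$. For $T$ larger than a constant, the minimax rate over $\mathcal P(N)$ is*
$$T^{-\nu/(2\nu+s)}+(K^\alpha T)^{-\nu/(2\nu+D)},\qquad \alpha=\min\Big\{1,\frac{D-s}s\Big\}.$$

The first term is the rate of an $s$-dimensional problem. The second is the shared cost of locating the set. The clients divide this cost perfectly when $s\le D/2$. Beyond that point the exponent $\alpha$ decreases, reaching zero at $s=D$.

The simulations of Yue et al. (2023) rescale a function and shift it along the diagonal. When the shifted optima stay in the domain, they lie on a line. For $\nu$-smooth instances of that model with $D\ge2$, Theorem 1 gives the rate $T^{-\nu/(2\nu+1)}+(KT)^{-\nu/(2\nu+D)}$.

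## 6 Discussion and Conclusion

We have determined the value of collaboration among clients that are related only through the locations of their optimal designs. It is given by (1), and it can be attained without sharing outcomes or knowing how the clients differ.

Algorithm 2 is designed to establish the rate. It uses local polynomial surrogates, and the exponent of its logarithmic factor grows with $D/\nu$. Its guarantees concern the average client. Its messages reveal which cells offer an improvement, so it has no formal privacy guarantee.

Open directions include (i) attaining (2) with Gaussian process utilities, (ii) finding the number of communication rounds that (2) requires, and (iii) determining the rates below $T^{-1/2}$ when the optimal designs nearly coincide.

# Appendix

## A Technical Results

Constants $C,c$ depend only on $D,\nu,q,L$ and may change between lines. We write $a\lesssim b$ for $a\le C(\log KT)^cb$. The two supporting lemmas are in Appendix B.

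### A.1 Proof of Theorem 1

We analyze the run in which all phases are completed. The actual run consists of its first $T$ iterations.

**The good event.** At the start of each stage, give every pair (client, cell) its own independent noise sequence, to be used if that test is run. This does not change the law of the algorithm. It fixes the relation "likes" for the whole stage, independently of the orchestrator's selections. Lemma 2 therefore applies conditionally on the past and on these sequences.

There are $O(\log^2T)$ stages, each with at most $2^DT^{D/(2\nu)}$ cells. In phase $\ell$, cells have side at most $\Delta_\ell^{1/\nu}$, and $\eta=\Delta_\ell/(3S)$. The slot length from Lemma 1 thus satisfies
$$\tau_\ell\lesssim\Delta_\ell^{-2}\le T.$$
For $C_0$ large enough, a union bound shows that the conclusions of Lemmas 1 and 2 hold for all possible tests and all stages with probability at least $1-1/(KT)$. We work on this event. In particular, the *gap* $f_k^*-f_k(z_k)$ of a client never increases.

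Put $\varepsilon=\varepsilon(N)+\omega$, so that $T\varepsilon^2\ge1$. Consider a phase $\ell$ with $\Delta_\ell\ge\varepsilon$, and let $J\ge1$ be its level. Since $2^{-\nu(J-1)}>\Delta_\ell\ge\varepsilon(N)$, definition (2) gives $H_{J-1}\le T\varepsilon^2$. With $H=2^DT\varepsilon^2$, (3) then yields
$$N_J\le H,\qquad 2^{DJ}\le Q_J\le KH. \tag{4}$$

**Progress in a phase.** Call a client *on track* in phase $\ell$ if it is not an outlier and its gap at the start of the phase is at most $\Delta_{\ell-1}$. Let $B_\ell$ count the clients that are outliers or have gap above $\Delta_\ell$ after phase $\ell$. Then $B_0\le\omega K$, and exactly $B_{\ell-1}$ clients are not on track in phase $\ell$.

For $0\le i\le S$, let $Y_i$ count the on-track clients whose gap exceeds $\delta_i$ after $i$ stages of the phase. Since $\delta_S=\Delta_\ell$,
$$B_\ell\le B_{\ell-1}+Y_S. \tag{5}$$

In stage $i$, take the targets of Lemma 2 to be the on-track clients with gap above $\delta_{i+1}=\delta_i+\eta$. By Lemma 1(a), each target likes the cell containing its maximizer $x_k^*$. By Lemma 1(b), a served target improves by more than $\delta_i\ge\Delta_{\ell-1}/2$, so its gap falls below $\Delta_{\ell-1}/2$. Hence $Y_{i+1}$ is the number of unserved targets. Lemma 2(a) and (4) give
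$$Y_{i+1}\lesssim K\Big(\frac H{m_i}+\sqrt{\frac H{m_i}}\Big). \tag{6}$$
As $m_{S-1}=T\Delta_\ell^2$ and $\varepsilon\le\Delta_\ell$, we get $Y_S\lesssim K\varepsilon/\Delta_\ell$. Summing (5) over the phases up to $\ell$ gives
$$B_\ell\lesssim K\varepsilon/\Delta_\ell. \tag{7}$$

**Duration of a phase.** A client that likes some cell in stage $i$ has gap above $\delta_i$, so there are at most $Y_i+B_{\ell-1}$ such clients. By Lemma 2(b) and (4), the number of slots in stage $i$ is
$$\lesssim 1+\sqrt{Hm_i}+\frac{m_iY_i}K+\frac{m_iB_{\ell-1}}K.$$
For $i=0$ the third term is at most $1$. For $i\ge1$ it is $\lesssim H+\sqrt{Hm_i}$, by (6) and $m_i\le2m_{i-1}$. Now use (7), $m_i\le T\Delta_\ell^2$ and $1\le T\varepsilon^2\le T\varepsilon\Delta_\ell$. All four terms are $\lesssim T\varepsilon\Delta_\ell$. Multiplying by $S\tau_\ell$, the phase lasts $\lesssim T\varepsilon/\Delta_\ell$ iterations.

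**Simple regret.** Every $g\in[0,1]$ satisfies $g\le\Delta_\ell+\sum_{l=1}^\ell\Delta_{l-1}\mathbf 1\{g>\Delta_l\}$. The average gap $\bar g_\ell$ after phase $\ell$ is therefore at most $\Delta_\ell+\sum_{l=1}^{\ell}\Delta_{l-1}B_l/K$.

Consequently there is $\Gamma=C(\log KT)^c\ge1$ such that, whenever $\Delta_\ell\ge\varepsilon$,
$$\bar g_\ell\le\Delta_\ell+\Gamma\varepsilon,\qquad\text{and phases }1,\dots,\ell\text{ take at most }\Gamma T\varepsilon/\Delta_\ell\text{ iterations.} \tag{8}$$
If $\Gamma\varepsilon>1$, the theorem is trivial. Otherwise let $\ell^*\ge0$ be the last index with $\Delta_{\ell^*}\ge\Gamma\varepsilon$. Phases $1,\dots,\ell^*$ have $n_\ell\ge1$, and by (8) they finish within $T$ iterations. Also $\bar g_\ell\le2\Delta_\ell$ for $\ell\le\ell^*$. Thus
$$r_T\le2\Delta_{\ell^*}\le\tfrac83\Gamma\varepsilon.$$

**Cumulative regret.** The regret of an experiment at $x$ is the client's current gap plus $f_k(z_k)-f_k(x)$. By Lemma 1(c), the second part sums to at most $\Delta_\ell\tau_\ell$ over any slot of phase $\ell$, or over any part of one. By (8), each phase $\ell\le\ell^*$ therefore contributes at most
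$$\frac{\Gamma T\varepsilon}{\Delta_\ell}\,(2\Delta_{\ell-1}+\Delta_\ell)\le4\Gamma T\varepsilon$$
to $R_T$. There are $O(\log T)$ such phases.

The remaining iterations contribute at most $3\Delta_{\ell^*}T\le4\Gamma T\varepsilon$, plus the testing loss of at most one unfinished slot. If that slot belongs to phase $\ell$, its loss is at most $\Delta_\ell\tau_\ell\lesssim1/\Delta_\ell\le\sqrt T\le T\varepsilon$. Hence $R_T\lesssim T\varepsilon$. ∎

### A.2 Proof of Theorem 2

Recommending a uniformly chosen past design gives $\mathbb Er_T=\mathbb ER_T/T$, so it suffices to bound $r_T$.

Let $J$ attain the maximum in (2), and put $a=\min\{c_0,1/4\}\,\varepsilon(N)$. Then $a\psi_u\in\mathcal F$ for every level-$J$ cube $u$, and
$$a^2T\le H_J/16,\qquad H_J\ge T\varepsilon(N)^2>1. \tag{9}$$
Fix a rooted subtree of the dyadic tree with exactly $N_j$ cubes at each level $j$. It exists because $N_j\le N_{j+1}\le2^DN_j$.

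Let $T_k(u)$ be the number of experiments that client $k$ runs in $u$. We use Pinsker's inequality and the chain rule for relative entropy. Replacing $f_k=0$ by $f_k=a\psi_u$ contributes at most $a^2/2$ per experiment of client $k$ in $u$, with the expectation taken under the first law.

**Case 1: $H_J=N_J$.** Here $M=N_J\ge2$. Let $u_1,\dots,u_M$ be the level-$J$ cubes of the subtree. Give each client, independently, a uniformly chosen function $a\psi_{u_i}$. Every resulting instance lies in $\mathcal P(N)$.

Fix $k$. Let $P_i$ be the law given $f_k=a\psi_{u_i}$, and let $P_0$ be the law with $f_k=0$. The other clients are random under both. Then $\sum_i\mathrm{KL}(P_0\|P_i)\le a^2T/2$. By Pinsker's and Jensen's inequalities and (9),
$$\frac1M\sum_iP_i(\hat x_k\in u_i)\le\frac1M+\sqrt{\frac{a^2T}{4M}}\le\frac58.$$
Each client therefore has expected regret at least $3a/8$.

**Case 2: $H_J>N_J$.** Here $H_J=M^2b/K$, where $M=N_j\le K$ and $b=2^{D(J-j)}$ for some $j\le J$. Since $N_J^2/K\le N_J$, we must have $j<J$, and so $b\ge2$.

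Let $v_1,\dots,v_M$ be the level-$j$ cubes of the subtree, and let $u_{i,1},\dots,u_{i,b}$ be the level-$J$ cubes in $v_i$. Draw the following variables independently.

- For each $i$, the hidden location $Z_i$ is $0$ with probability $1/2$, and otherwise uniform on $\{1,\dots,b\}$.
- For each $k$, the type $\pi_k$ is $0$ with probability $1/2$, and otherwise uniform on $\{1,\dots,M\}$.

Set $f_k=a\psi_{u_{i,w}}$ if $\pi_k=i\ge1$ and $Z_i=w\ge1$. Set $f_k=0$ otherwise. Every point maximizes the zero function, so all maximizers can be chosen among the centers of the $M$ cubes $u_{i,\max\{Z_i,1\}}$. These centers occupy at most $N_l$ cubes at each level $l\le j$, and at most $M\le N_l$ at each level $l>j$. Every resulting instance thus lies in $\mathcal P(N)$.

Fix $k$. For $i\ge1$ and $0\le w\le b$, let $P_{i,w}$ be the conditional law, given $\pi_k=i$ and $Z_i=w$, of the transcript and all the other hidden variables. The chain rule gives
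$$\sum_{w=1}^b\mathrm{KL}(P_{i,0}\|P_{i,w})\le\frac{a^2}2\,\mathbb E_{i,0}\Big[T_k(v_i)+\sum_{k'\ne k}\mathbf 1\{\pi_{k'}=i\}\,T_{k'}(v_i)\Big]. \tag{10}$$

When $Z_i=0$, types $i$ and $0$ give the same function. This has two consequences. First, type $0$ is $M$ times as likely as type $i$, so for $k'\ne k$,
$$\mathbb E_{i,0}\big[\mathbf 1\{\pi_{k'}=i\}T_{k'}(v_i)\big]=\frac1M\mathbb E_{i,0}\big[\mathbf 1\{\pi_{k'}=0\}T_{k'}(v_i)\big]\le\frac1M\mathbb E_{i,0}\big[T_{k'}(v_i)\big].$$
Second, the transcript has the same law under $P_{i,0}$ as it has given $\pi_k=0$ and $Z_i=0$. Since $\mathbb P(Z_i=0)=1/2$, every nonnegative function $X$ of the transcript satisfies
$$\mathbb E_{i,0}[X]\le2\,\mathbb E[X\mid\pi_k=0].$$
The law on the right does not depend on $i$. We can therefore sum (10) over $i$ and use $\sum_iT_{k'}(v_i)\le T$ to obtain
$$\frac1{Mb}\sum_{i=1}^M\sum_{w=1}^b\mathrm{KL}(P_{i,0}\|P_{i,w})\le\frac{a^2}{Mb}\Big(T+\frac{KT}M\Big)\le\frac{2a^2T}{H_J}\le\frac18.$$
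The last two steps use $M\le K$ and (9).

For each $i$, we have $\sum_{w\ge1}P_{i,0}(\hat x_k\in u_{i,w})\le1$. Pinsker's and Jensen's inequalities now give
$$\frac1{Mb}\sum_{i=1}^M\sum_{w=1}^bP_{i,w}(\hat x_k\in u_{i,w})\le\frac1b+\frac14\le\frac34.$$
Client $k$ has a nonzero function with probability $1/4$, and given this event the pair $(i,w)$ is uniform. Its expected regret is therefore at least $a/16$.

In both cases the prior average of $\mathbb Er_T$ is at least $a/16=c_1\varepsilon(N)$. The same bound follows for the supremum. ∎

## B Supporting Lemmas

**Lemma 1 (Local test).** *Let $f\in\mathcal F$, $z\in\mathcal X$, $\delta>0$ and $0<\eta\le1$, and let $u$ be a dyadic cube of side $h$. There is a test that uses at most*
$$\tau=\big\lceil C\Lambda(1+h\eta^{-1/\nu})^D\eta^{-2}\big\rceil$$
*experiments and has the following properties with probability at least $1-2\tau e^{-\Lambda}$.*

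*(a) It accepts if $f(x)\ge f(z)+\delta+\eta$ for some $x\in u$.*

*(b) If it accepts, it returns a design $x$ with $f(x)>f(z)+\delta$.*

*(c) The sum of $(f(z)-f(x))^+$ over its experiments is at most $\eta\tau$.*

*Proof.* Let $g=f-f(z)$. Let $\phi(x)\in\mathbb R^p$ list the monomials of degree at most $q$, and put $\zeta=\eta/(8(p+1))$. By Assumption 1(a), the closure of $u$ can be split into at most $C(1+h\eta^{-1/\nu})^D$ closed cubes, on each of which $g$ is within $\zeta$ of a polynomial of degree at most $q$. We treat each such cube $A_0$ separately.

Let $e_i=2^{-i}$, and let $i^*$ be the first index with $e_i<\eta/2$. Then $e_i\ge\eta/4$ for $i\le i^*$. Step $i=1,\dots,i^*$ starts from a compact set $A_{i-1}$. If this set is empty, we abandon the cube.

Otherwise choose $w_1,\dots,w_{p'}\in A_{i-1}$, with $p'\le p$, such that the vectors $\phi(w_l)$ form a basis of $\operatorname{span}\phi(A_{i-1})$ of maximal volume. By Cramer's rule,
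$$\phi(x)=\sum_l\lambda_l(x)\phi(w_l)\qquad(x\in A_{i-1}),$$
where the coefficients are continuous and $|\lambda_l|\le1$. Hence
$$\Big|g(x)-\sum_l\lambda_l(x)g(w_l)\Big|\le(p+1)\zeta\le e_i/2.$$

Run $\lceil16p^2\Lambda/e_i^2\rceil$ experiments at $z$ and at each $w_l$. The difference of the averages, $\hat y_l$, is within $e_i/(2p)$ of $g(w_l)$ except with probability $2e^{-\Lambda}$. When all these estimates are accurate, $\hat g_i=\sum_l\lambda_l\hat y_l$ is within $e_i$ of $g$ on $A_{i-1}$. Set
$$A_i=\{x\in A_{i-1}:\hat g_i(x)\ge-e_i\}.$$
The test accepts if, in some cube, a point of $A_{i^*-1}$ has $\hat g_{i^*}\ge\delta+\eta/2$. It returns such a point.

A point with $g\ge0$ is never removed, and $e_{i^*}<\eta/2$. This gives (a) and (b). Every point of $A_{i-1}$ has $g\ge-4e_i$; for $i=1$ this follows from $g\ge-1$. Step $i$ therefore uses $O(\Lambda/e_i^2)$ experiments and loses $O(\Lambda/e_i)$ relative to $z$. Summing over steps and cubes gives the bound $\tau$ and (c). At most $\tau$ estimates are formed, which gives the stated probability. ∎

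**Lemma 2 (Bottom-up search).** *Fix $J\ge1$, $\theta>0$ and an arbitrary relation "likes". Let $U$ be the number of clients that like at least one cell. Fix a set of clients, called targets, and for each target $k$ a cell $s_k$ that it likes. Suppose these cells lie in at most $N_j$ cubes of each level $j\le J$. With probability at least $1-7JK^2e^{-\Lambda/8}$, Algorithm 1 has both of the following properties.*

*(a) At most $(J+1)\big(N_J\theta+\sqrt{Q_J\theta}\big)$ targets remain waiting.*

*(b) Its parallel execution takes at most $CJ\Lambda\big(1+\sqrt{2^{DJ}/\theta}+U/\theta\big)$ slots.*

*Proof.* **Counting sweeps.** A level-$j$ sweep only starts sweeps of level greater than $j$. Sweeps of the same level therefore do not overlap.

We claim that at least $\theta_{j+1}/8$ clients are served between the starts of two consecutive level-$j$ sweeps. If both belong to the same search, this is the condition for repeating. Otherwise the later sweep opens a search called by a climb. That climb has already served at least $\theta_{j+1}/8$ clients, and since it began it has only run sweeps of level greater than $j$. This proves the claim. Consequently,
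$$\#\{\text{level-}j\text{ sweeps}\}\le1+\min\{K,\ 8U/\theta_{j+1}\}. \tag{11}$$
Each climb serves a new client, so there are at most $K$ polls.

**The surplus.** At any time, define for a cell $u$
$$\sigma(u)=\big(\#\{\text{waiting targets }k:s_k=u\}-\theta_J\big)^+.$$
For a cube $v$ of level $j<J$, define recursively
$$\Sigma(v)=\sum_{w\text{ child of }v}\sigma(w),\qquad \sigma(v)=(\Sigma(v)-\theta_j)^+.$$
Call a waiting target $k$ *$j$-live* if $\sigma>0$ on all cubes of levels $j,\dots,J$ that contain $s_k$. We use three facts.

- **(S1)** The quantities $\sigma(v)$ and $\Sigma(v)$ never increase, and serving one client decreases each by at most $1$. In particular, a $j$-live target was $j$-live at all earlier times.
- **(S2)** A level-$j$ cube $v$ contains the cells $s_k$ of at least $\sigma(v)$ targets that are $j$-live.
- **(S3)** The number of waiting targets is at most $\sigma(\mathcal X)+\sum_{j=0}^JN_j\theta_j$.

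Each follows by induction from the cells upward. For (S1), serving a client affects only one chain of nested cubes, and $x\mapsto x^+$ is monotone and $1$-Lipschitz. For (S2), if $\sigma(v)>0$, then all $(j+1)$-live targets in $v$ are $j$-live, and there are at least $\Sigma(v)\ge\sigma(v)$ of them. For (S3), a cell $u$ holds at most $\sigma(u)+\theta_J$ waiting targets. Then apply $\Sigma(v)\le\sigma(v)+\theta_j$ at each larger cube that contains some $s_k$. All other cubes have zero surplus.

**Three likely events.** Consider the following statements.

- **(E1)** In every poll, the broadcast occurs if at least $\theta_J$ waiting clients like the cell. It does not occur if fewer than $\theta_J/8$ do.
- **(E2)** Whenever a sweep of a level-$j$ cube $v$ ends with at least $\theta_j/2$ targets in $v$ that are $(j+1)$-live, it has called Climb$(k,s_k,j)$ for some $k$ that was $(j+1)$-live at the time of the call.
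- **(E3)** In every level-$j$ sweep, each client has at most $2b_jp_j+\Lambda$ selected cells. If the sweep has $m$ proposals, each client is selected for at most $2mp_J+\Lambda$ of their polls.

A binomial variable $X$ with mean $\mu$ satisfies $\mathbb P(X\ge x)\le e^{2\mu-x}$ and $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$.

For (E1) and (E2), reveal the selections in the sequential order of Algorithm 1. Given the past, the count in a poll is binomial. If $p_J=1$, the count is exact. Otherwise the threshold is $\Lambda/2$, while the mean is at least $\Lambda$ in the first case of (E1) and below $\Lambda/8$ in the second. A poll thus violates (E1) with probability at most $e^{-\Lambda/8}$.

For (E2), call a pair $(k,s_k)$ *useful* if $k$ is $(j+1)$-live when the sweep reaches it. This is determined before its selection is revealed. By (S1), a violation requires at least $\lceil\theta_j/2\rceil$ useful pairs, none of them selected. This has probability at most $(1-p_j)^{\lceil\theta_j/2\rceil}\le e^{-\Lambda/2}$ per sweep.

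For (E3), condition on the state at the start of the sweep. The proposals are determined by the pair selections, which are independent of the poll selections. The binomial bound gives a failure probability of at most $2Ke^{-\Lambda}$ per sweep.

By (11) and a union bound, all three statements hold with the claimed probability. Assume from now on that they do.

**Proof of (a).** We show by downward induction on $j$ that
$$\text{when Search}(v)\text{ returns for a level-}j\text{ cube }v,\quad \Sigma(v)<\theta_j/2. \tag{12}$$
Suppose that $\Sigma(v)\ge\theta_j/2$ at the end of the last sweep of this search. By (S2) and (E2), that sweep called Climb$(k,s_k,j)$ at a time $t_0$ when $k$ was $(j+1)$-live. Let $u_i$ be the level-$i$ cube containing $s_k$.

At time $t_0$ we have $\sigma(s_k)>0$, so more than $\theta_J$ waiting clients like $s_k$. By (E1), the climb serves all of them.

Now let $j+1\le i\le J-1$, and suppose the climb reaches index $i$ having served at least $\theta_{i+1}/8$ clients. It then calls Search$(u_i)$. At time $t_0$ we had $\sigma(u_i)>0$, that is, $\Sigma(u_i)>\theta_i$. When the call returns, $\Sigma(u_i)<\theta_i/2$ by the induction hypothesis. By (S1), the climb has by then served more than $\theta_i/2$ clients, which is enough to continue.

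It follows that the climb serves at least $\theta_{j+1}/8$ clients. For $j=J-1$ this needs only the broadcast, which starts the induction. The sweep containing this climb therefore could not have been the last one. This contradiction proves (12).

In particular, $\sigma(\mathcal X)=0$ at the end of the stage. Part (a) follows from (S3), because
$$N_j\theta_j\le N_J\theta+\sqrt{N_j^2b_j\theta}\le N_J\theta+\sqrt{Q_J\theta}.$$

**Proof of (b).** By (E1), each broadcast, together with the client that started its climb, serves at least $\theta_J/8\ge\theta/8$ clients. Broadcasts thus take at most $8U/\theta$ slots in total.

By (E3), a level-$j$ sweep with $m$ proposals takes at most
$$2\Lambda\big(b_j/\theta_j+1+m/\theta\big)$$
slots, apart from broadcasts and nested searches. A client that makes a proposal is waiting when the sweep starts and is served by the time it ends. The level-$j$ sweeps therefore have at most $U$ proposals in total. By (11), they take at most
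$$2\Lambda\Big[\Big(1+\frac{8U}{\theta_{j+1}}\Big)\Big(\frac{b_j}{\theta_j}+1\Big)+\frac U\theta\Big]$$
slots. The definition of the thresholds gives
$$\frac{b_j}{\theta_j}\le\sqrt{\frac{2^{DJ}}\theta},\qquad \frac{b_j}{\theta_j\theta_{j+1}}\le\frac{2^{D/2}}\theta,\qquad \frac1{\theta_{j+1}}\le\frac1\theta.$$
Summing over $j<J$ proves (b). ∎

## C Details on Function Classes and Case Studies

In this appendix, $\asymp$ denotes equality up to constant factors, which may also depend on $s$.

**Function classes.** Fix a smooth $\psi:\mathbb R^D\to[0,1]$, supported in $(-1/2,1/2)^D$, with $\psi(0)=1$. Let $\psi_u$ be its translate and dilate to $u$. For a Hölder ball, Assumption 1(a) follows from Taylor's theorem. Assumption 1(b) holds because $\psi_u$ has Hölder norm $O(h^{-\nu})$.

The Matérn space on $\mathcal X$ consists of restrictions of functions on $\mathbb R^D$, whose squared norm is equivalent to $\int(1+|\xi|^2)^{\nu+D/2}|\hat f(\xi)|^2d\xi$ (Wendland, 2005, Chapter 10). A change of variables gives $\|\psi_u\|\le Ch^{-\nu}$, which proves (b). With $q=\lfloor\nu\rfloor$, the Cauchy–Schwarz inequality gives
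$$\int_{|\xi|>1/h}|\hat f|\le Ch^\nu\|f\|,\qquad \int_{|\xi|\le1/h}|\xi|^{q+1}|\hat f|\le Ch^{\nu-q-1}\|f\|.$$
The first bound controls the high-frequency part of $f$ uniformly. The second shows that the low-frequency part is within $Ch^\nu\|f\|$ of its Taylor polynomial of degree $q$ on a cube of side $h$. This proves the approximation property in (a).

If the functions in a ball have range larger than $1$, divide the observations by a constant. The proof of Theorem 1 needs only a noise variance of at most $1$, and the proof of Theorem 2 uses only (b).

**Proof of Corollary 1.** By definition, $G=2^{DJ_0}/H_{J_0}$, and $G\ge1$ by (3). Hence $\sqrt{H_{J_0}/T}\asymp\varepsilon_0G^{-1/2}$. Taking $J=J_0$ in (2) gives the lower bound.

For $J\le J_0$, the term in (2) is at most $\sqrt{H_{J_0}/T}\le C\varepsilon_0G^{-\nu/(2\nu+D)}$. For $J\ge J_0$, (3) gives $H_J\le2^{DJ}/G$, so the term is at most $(GT)^{-\nu/(2\nu+D)}$. This proves the upper bound.

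The equivalence follows from Theorems 1 and 2. In the excluded case $\varepsilon(N)=T^{-1/2}$ both of its sides hold, by Theorem 1 and the lower bound just proved. ∎

**Proof of Corollary 2.** Let $i$ be the smallest level whose cubes fit in a ball of radius $\rho$, so that $2^{-i}\asymp\rho$. Put $N_j=\min\{K,2^{D(j-i)^+}\}$. Every instance in $\mathcal P(N)$ has its optimal designs in a ball of radius $\rho$. Conversely, any $K$ points in such a ball have a profile $N'\le CN$, and then $\varepsilon(N')\le C\varepsilon(N)$. It therefore suffices to compute $\varepsilon(N)$.

For $j\le i$, the term $N_j^22^{D(J-j)}$ is at most $2^{DJ}$, with equality at $j=0$. For $j>i$, it is at most $K2^{D(J-i)}$.

If $J\ge i$ and $2^{D(J-i)}\le K$, then $N_J=2^{D(J-i)}$. If $2^{D(J-i)}>K$, then the largest $j$ with $2^{D(j-i)}\le K$ gives $Q_J\ge2^{-D}K2^{D(J-i)}$. Altogether,
$$H_J\asymp\max\{1,\ 2^{DJ}/K,\ 2^{DJ}\rho^D\}.$$
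By (2),
$$\varepsilon(N)\asymp T^{-1/2}+\big(T\min\{K,\rho^{-D}\}\big)^{-\nu/(2\nu+D)}.$$
The assumption on $\rho$ makes the second term exceed $T^{-1/2}$ by a large constant factor. Both theorems therefore apply. ∎

**Proof of Corollary 3.** We claim that $H_J\asymp\max\{2^{sJ},2^{DJ}K^{-\alpha}\}$. We have $N_J\asymp\min\{K,2^{sJ}\}$ and
$$Q_J\asymp2^{DJ}\max_{j\le J}\ \min\{K^2,2^{2sj}\}\,2^{-Dj}.$$

Suppose $s\le D/2$. The maximum is attained at $j=0$, so $Q_J\asymp2^{DJ}$. If $2^{sJ}\le K$, the claim is immediate. If $2^{sJ}>K$, it follows from $2^{DJ}/K\ge2^{sJ}$.

Suppose $s>D/2$. The terms in the maximum increase until $2^{sj}\asymp K$ and then decrease. If $2^{sJ}\le K$, then $Q_J/K\asymp2^{2sJ}/K\le2^{sJ}$, and also $2^{DJ}K^{-\alpha}\le2^{sJ}$. If $2^{sJ}>K$, then
$$Q_J/K\asymp2^{DJ}K^{1-D/s}=2^{DJ}K^{-\alpha}\ge2^{sJ}.$$
This proves the claim.

Substituting into (2) gives the stated rate. For large $T$ it exceeds $T^{-1/2}$ by a large factor, so both theorems apply. ∎

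## References

Al Kontar, R. (2024). Collaborative and federated black-box optimization: A Bayesian optimization perspective. arXiv:2411.07523.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114.

Awerbuch, B., Patt-Shamir, B., Peleg, D., and Tuttle, M. (2005). Improved recommendation systems. In *SODA*.

Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. (2022). Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

Dai, Z., Low, B. K. H., and Jaillet, P. (2020). Federated Bayesian optimization via Thompson sampling. In *NeurIPS*.

Dubey, A. and Pentland, A. (2020). Kernel methods for cooperative multi-agent contextual bandits. arXiv:2008.06220.

Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., and Szepesvári, C. (2023). Context-lumpable stochastic bandits. In *NeurIPS*.

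Li, W., Song, Q., and Honorio, J. (2023). Personalized federated X-armed bandit. arXiv:2310.16323.

Liu, Y., Wang, Y., and Singh, A. (2021). Smooth bandit optimization: Generalization to Hölder space. In *AISTATS*.

Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. In *COLT*.

Lu, C. and Zhang, Z. (2026). Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

Perrone, V., Shen, H., Seeger, M., Archambeau, C., and Jenatton, R. (2019). Learning search spaces for Bayesian optimization: Another view of hyperparameter transfer learning. In *NeurIPS*.

Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. In *COLT*.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Yue, X., Liu, Y., Berahas, A. S., Johnson, B. N., and Al Kontar, R. (2023). Collaborative and distributed Bayesian optimization via consensus: Showcasing the power of collaboration for optimal design. arXiv:2306.14348.
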